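# Logarithmic Regret with a Sharp Constant for Job Dispatching with Unknown Service Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatcher sends each arriving job to one of $K$ parallel queues and learns the service rates only from the service times of completed jobs. Its regret is the cumulative queue length in excess of that under optimal weighted random routing. Choudhury, Joshi, Wang and Shakkottai proved a regret bound of order $\sqrt t\,\ln^{3/2}t$ under a gap assumption and asked for a matching lower bound. We give a policy with expected regret at most $(C^*+o(1))\ln t$ on every stable instance, with no gap assumption. The constant $C^*$ is explicit. It is the sum of a Lai–Robbins term for the servers that should be left unused and a Cramér–Rao term for those that should be used. For almost every instance, no uniformly good policy whose routing probabilities vary slowly has a smaller constant, and the permitted order of variation cannot be increased. We also determine the regret of the original $\epsilon_t$-exploration policy up to $O(\ln t)$.

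## 1 Introduction

When each server keeps its own queue, jobs must be assigned on arrival. A dispatcher that cannot poll the queues can still split the traffic at random, using probabilities matched to the speeds of the servers. If the speeds are unknown, it has to learn both which servers to use and how much traffic each should receive.

Choudhury, Joshi, Wang and Shakkottai [1] formulated this problem. Their $\epsilon_t$-exploration policy routes uniformly with probability $K\ln t/t$ and otherwise uses the split that is optimal for the estimated rates. Assuming that small perturbations of the rates do not change the set of servers in use, they bounded its regret by $O(\sqrt t\,\ln^{3/2}t)$. Their proof charges for the absolute error in each routing probability. They remarked that signed errors might give a better bound, and they left the lower bound open.

### 1.1 Main Contributions and Organization

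We show that the first-order effects of estimation error cancel, and we compute what remains.

- An episodic policy has regret at most $(C^*+o(1))\ln t$ on every stable instance (Theorem 1).
- For almost every instance, $C^*$ is optimal among uniformly good quasi-static policies (Theorem 2). These include episodic policies that inspect the queue lengths at each update. The theorem fails if the total variation of the routing vector may be $O(\ln t)$ instead of $o(\ln t)$ (Proposition 1).
- Under the gap assumption, the policy of [1] has regret $\Theta(\ln^2t)$, with an explicit coefficient, when some server should be unused. Otherwise its regret is $O(\ln t)$ (Theorem 3).

Section 2 sets up the model, Section 3 studies the baseline, and Section 4 gives the policy. Section 5 derives the theorems from several lemmas, whose remaining proofs are in the appendices.

### 1.2 Related Work

Queue length regret has been studied for server selection [2, 3], through transient performance measures [4], and with job contexts [5]. For dispatching, van Kempen et al. [6] learn shortest-expected-delay routing for two servers with observed queues, and bound the expected number of wrong decisions. They also learn payoffs in skill-based queues using episodes of fixed routing rates [7]. These works have different baselines or losses. To our knowledge, the bound of [1] is the best previously known for the present problem.

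Closest in method are Chen, Liu and Hong [8], who obtain polylogarithmic regret for pricing and capacity sizing in a single queue. They split regret into steady-state suboptimality and nonstationarity. We make the same split, but need an exact identity to obtain the constant. The quadratic effect of estimation error near an optimum is familiar from certainty-equivalent control [9].

Our rule for suspending exploration adapts the divergence tests of [10, 11, 12], and one half of our lower bound is the argument of Lai and Robbins [10]. The other half uses the van Trees inequality [13], which Keskin and Zeevi [14] applied to regret in pricing. Its almost-everywhere form follows the tradition of [15, 16], and truncating the loss for such purposes appears in [17].

## 2 Problem Formulation

### 2.1 System Model, Arrivals and Departures

We use the model of [1]. There are $K\ge2$ servers and time is slotted. In each slot a job arrives with known probability $\lambda\in(0,1)$. The unknown rate vector $\mu$ lies in
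$$\mathcal M=\Big\{\mu\in(0,1)^K:\ \sum_i\mu_i>\lambda\Big\}.$$
Let $A_i(t)$ indicate that a job is sent to server $i$ in slot $t$. The offered services $S_i(t)$ are independent Bernoulli$(\mu_i)$ variables, and
$$Q_i(t+1)=\big(Q_i(t)+A_i(t)-S_i(t)\big)^+,\qquad Q_i(0)=0. \tag{1}$$

Let $J_i(t)$ and $N_i(t)$ count the arrivals to and departures from server $i$ before slot $t$. During any interval, a server either uses all its offered service or clears all earlier jobs. Hence, for $t'\le t$,
$$N_i(t)\ge\min\Big\{J_i(t'),\ \sum_{\tau=t'}^{t-1}S_i(\tau)\Big\}. \tag{2}$$

We generate the offered service in the busy slots of each server from its own infinite Bernoulli sequence. The service times $X_{i,n}$ are then defined for all $n\ge1$, and they are independent and geometric with mean $1/\mu_i$. Put
$$\bar X_{i,n}=\frac1n\sum_{l\le n}X_{i,l},\qquad \hat\mu_{i,n}=1/\bar X_{i,n},\qquad \hat\mu_i(t)=\hat\mu_{i,N_i(t)}.$$

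### 2.2 Weighted Random Routing and Regret

In slot $t$ a policy chooses a *flow vector*
$$x(t)\in\mathcal X=\Big\{x\ge0:\ \sum_ix_i=\lambda\Big\},$$
and sends an arriving job to server $i$ with probability $x_i(t)/\lambda$. Algorithm 1 uses only the service times of departed jobs. In the lower bound, $x(t)$ may depend on a private random seed and on all past arrivals and departures at every server. We write $\mathcal F_t$ for the $\sigma$-field generated by the seed and everything that happened before slot $t$.

**Definition 1 (Regret [1]).** Let $Q_i^*$ be the initially empty queues under the optimal constant flow vector of Section 3. The expected regret is
$$R_\mu(t)=\sum_{\tau=1}^t\sum_{i=1}^K\mathbb E_\mu\big[Q_i(\tau)-Q_i^*(\tau)\big].$$
A policy is *uniformly good* if $\limsup_t R_\mu(t)/t^\alpha\le0$ for all $\mu\in\mathcal M$ and $\alpha>0$.

### 2.3 The Class of Policies in the Lower Bound

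The baseline is optimal only among constant splits. A policy that reacts from slot to slot can gain on it for reasons unrelated to learning, so a lower bound must limit such reactions. With $|\cdot|$ the Euclidean norm, define the *variation*
$$V_\mu(t)=\sum_{\tau=1}^t\big(\mathbb E_\mu|x(\tau)-x(\tau-1)|^2\big)^{1/2}.$$

**Definition 2 (Quasi-static Policy).** A policy is *quasi-static* if at least one of the following holds:

- (a) $V_\mu(t)=o(\ln t)$ for every $\mu\in\mathcal M$;
- (b) $x(t)$ changes only at deterministic times $0=t_0<t_1<\cdots$ with $\sum_k1/(t_{k+1}-t_k)<\infty$.

We drop the subscript $\mu$ when it is fixed. Constants $c,C>0$ and asymptotic notation may depend on $(\lambda,\mu)$. A sequence indexed by $t$ is *negligible* if it is $O(t^{-p})$ for every $p$.

## 3 Optimal Weighted Random Routing for Known Service Rates

Let $s(m)=\sqrt{m(1-m)}$ and $s_i=s(\mu_i)$. Under a constant flow $x<\mu_i$, queue $i$ has a geometric stationary law with mean
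$$g_i(x)=\frac{x(1-\mu_i)}{\mu_i-x}=\frac{s_i^2}{\mu_i-x}-(1-\mu_i).$$
The minimizer of $\sum_ig_i(x_i)$ was found in [1]. We need it for subsets of servers as well.

For $U\subseteq\{1,\dots,K\}$, call $m=(m_i)_{i\in U}$ *admissible* if $m\in(0,1)^U$ and $\sum_Um_i>\lambda$. For such $m$, define $\rho(m)>0$ and $a(m)\in\mathcal X$ by
$$a_i(m)=\big(m_i-\rho(m)s(m_i)\big)^+\ \ (i\in U),\qquad \sum_{i\in U}a_i(m)=\lambda, \tag{3}$$
with $a_i(m)=0$ outside $U$. A server $i\in U$ has positive flow exactly when $m_i$ exceeds the threshold $\theta(m)=\rho(m)^2/(1+\rho(m)^2)$. By (3),
$$\rho(m)=\max_{\emptyset\ne U'\subseteq U}\frac{\sum_{U'}m_i-\lambda}{\sum_{U'}s(m_i)}, \tag{4}$$
and the support of $a(m)$ attains the maximum. Thus $\rho$, $\theta$ and $a$ are locally Lipschitz. Deleting servers with zero flow changes none of them.

Write $\rho,\theta,a$ for the values at $\mu$, and set
$$\mathcal S=\{i:\mu_i>\theta\},\qquad r_i=\mu_i-a_i,\qquad \gamma_i=\Big(\frac1{\mu_i}-\frac1\theta\Big)^+.$$

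**The cost of a wrong split.** We have $g_i'(a_i)=s_i^2/r_i^2=\rho^{-2}+\gamma_i$ and $\gamma_ia_i=0$. Since $\sum_i(x_i-a_i)=0$, every $x\in\mathcal X$ with $x_i<\mu_i$ for all $i$ satisfies
$$\sum_i\big(g_i(x_i)-g_i(a_i)\big)=\sum_i\gamma_ix_i+\sum_i\frac{s_i^2(x_i-a_i)^2}{r_i^2(\mu_i-x_i)}. \tag{5}$$
This confirms that $a$ is optimal. Near $a$, the last sum is asymptotic to $\|x-a\|_\mu^2$, where $\|z\|_\mu^2=\sum_is_i^2z_i^2/r_i^3$.

**Sensitivity.** The map $m\mapsto a(m)$ on $(0,1)^{\mathcal S}$ is smooth near $\mu_{\mathcal S}$. For $j\in\mathcal S$ put
$$w_j=\frac{s_j}{\sum_{i\in\mathcal S}s_i},\qquad b_j=1-\frac{\rho(1-2\mu_j)}{2s_j}.$$
Note that $b_j>1/2$, because $\rho s_j<\mu_j$. Differentiating (3) and using $r_i=\rho s_i$ gives, for $i,j\in\mathcal S$,
$$\partial_ja_i=b_j(\mathbf 1_{i=j}-w_i),\qquad \|\partial_ja\|_\mu^2=\frac{b_j^2(1-w_j)}{\rho^3s_j}. \tag{6}$$

**Ties.** If $a_j=0$, then $\theta$ is the threshold of the system without server $j$. This has two consequences. First, raising the rate of a server $j\notin\mathcal S$ above $\theta$ gives it positive flow. Second, the open set
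$$\mathcal M_0=\{\mu\in\mathcal M:\ \mu_i\ne\theta(\mu)\text{ for all }i\}$$
has full Lebesgue measure in $\mathcal M$. The assumption $\Delta_{\mathcal S}>0$ of [1] says that the support is locally constant, which is equivalent to $\mu\in\mathcal M_0$.

## 4 Proposed Job Dispatching Policy for Unknown Service Rates

### 4.1 How Much to Explore

By (5), a job sent to a slow server $i$ costs $\gamma_i$. The policy of [1] sends order $\ln^2t$ such jobs. We stop as soon as a likelihood test places the server below the threshold. The test uses the Kullback–Leibler divergence between geometric laws,
$$d(m,m')=\ln\frac m{m'}+\frac{1-m}{m}\ln\frac{1-m}{1-m'}.$$
For $m<m'$, it decreases in $m$ and increases in $m'$.

Two safeguards are added. A server receives substantial traffic only after many samples, which makes overload very unlikely. Its estimate must also clear the threshold by a vanishing margin, as in Hodges' estimator, which handles ties.

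### 4.2 An Episodic Probing Policy

Episode $k\ge0$ consists of the $L_k=(k+1)^3-k^3$ slots starting at $k^3$. Throughout it the policy uses one flow vector $x^{(k)}$.

**Algorithm 1.** At the start of episode $k$, let $N_i=N_i(k^3)$ and $\hat\mu_i=\hat\mu_i(k^3)$.

1. Form the *trusted* set $\mathcal T_k=\{i:N_i>\sqrt k\}$. If $\hat\mu_{\mathcal T_k}$ is not admissible, go to step 5.
2. Compute $\hat\theta_k=\theta(\hat\mu_{\mathcal T_k})$ and the *active* set $\mathcal A_k=\{i\in\mathcal T_k:\hat\mu_i>\hat\theta_k+k^{-1/6}\}$. If $\hat\mu_{\mathcal A_k}$ is not admissible, go to step 5.
3. Call server $i$ *dormant* if $N_i\ge1$, $\hat\mu_i<\hat\theta_k$ and $N_i\,d(\hat\mu_i,\hat\theta_k)\ge3\ln k$. Call all other servers *awake*.
4. With $u_k$ the uniform distribution on the awake servers, use
$$x^{(k)}=(1-L_k^{-1})\,a(\hat\mu_{\mathcal A_k})+L_k^{-1}\lambda u_k,$$
and skip step 5.
5. (*Fallback.*) Call every server awake and route uniformly.

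In either case an awake server has flow at least $\lambda/(KL_k)$, and a dormant server has none.

## 5 Regret Analysis

Define $C^*(\mu)=C_{\rm exp}(\mu)+C_{\rm est}(\mu)$, where
$$C_{\rm exp}=\sum_{i:\mu_i<\theta}\frac{1/\mu_i-1/\theta}{d(\mu_i,\theta)},\qquad
C_{\rm est}=\sum_{j\in\mathcal S}\frac{\mu_js_j^2}{a_j}\|\partial_ja\|_\mu^2=\frac1{\rho^3}\sum_{j\in\mathcal S}\frac{\mu_js_jb_j^2(1-w_j)}{a_j}.$$
The first term pays for rejecting slow servers, and the second for estimating the split. Since $C_{\rm est}>0$ whenever $|\mathcal S|\ge2$, we have $C^*>0$ on $\mathcal M_0$. For the example $\lambda=0.2$, $\mu=(0.45,0.55)$ of [1], $C^*\approx5.69$.

**Theorem 1 (Upper Bound on Expected Regret).** *For every $\mu\in\mathcal M$, Algorithm 1 satisfies*
$$R_\mu(t)\le\big(C^*(\mu)+o(1)\big)\ln t.$$

**Theorem 2 (Matching Lower Bound).** *Every uniformly good quasi-static policy satisfies*
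$$\liminf_{t\to\infty}\frac{R_\mu(t)}{\ln t}\ge C^*(\mu)\quad\text{for Lebesgue-almost every }\mu\in\mathcal M.$$
*The same bound with $C_{\rm exp}(\mu)$ in place of $C^*(\mu)$ holds for every $\mu\in\mathcal M$.*

Algorithm 1 is uniformly good and quasi-static. Its regret is therefore asymptotic to $C^*(\mu)\ln t$ for almost every $\mu$.

In our notation, the policy of [1] is
$$x(t)=(1-\epsilon_t)\,a(\hat\mu(t))+\epsilon_t\frac\lambda K\mathbf 1,\qquad \epsilon_t=\min\{1,K\ln t/t\}.$$
Any flow vector may be used at $t=0$, and in place of $a(\hat\mu(t))$ when that is undefined.

**Theorem 3 (Regret of $\epsilon_t$-Exploration).** *For every $\mu\in\mathcal M_0$, this policy satisfies*
$$\Big|R_\mu(t)-\frac\lambda2\sum_{i\notin\mathcal S}\Big(\frac1{\mu_i}-\frac1\theta\Big)\ln^2t\Big|=O(\ln t).$$

The next result, proved in Appendix D, shows that $o(\ln t)$ in Definition 2 cannot be replaced by $O(\ln t)$.

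**Proposition 1 (Sharpness of the Variation Condition).** *For each $v>0$ there is a uniformly good policy such that, for every $\mu\in\mathcal M$,*
$$V_\mu(t)\le3v\ln t+O(1),\qquad R_\mu(t)\le\big(C^*(\mu)-v\,\Gamma(\mu)+o(1)\big)\ln t.$$
*Here $\Gamma(\mu)\ge0$ does not depend on $v$, and it is positive whenever $|\mathcal S|\ge2$.*

### 5.1 Coupling with a Capped System

Fix $\mu$. For the analysis only, choose caps $\bar a_i<\mu_i$ so close to $\mu_i$ that $\bar a_i>a_i(\mu_U)$ for every admissible $\mu_U$ and
$$g_i(\bar a_i)\ge\sum_jg_j(a_j)+\max_j\gamma_j+1.$$
Define
$$\phi(x)=\sum_i\big[g_i(x_i\wedge\bar a_i)-g_i(a_i)-\gamma_ix_i\big],\qquad \Phi(t)=\sum_{\tau=0}^t\mathbb E\,\phi(x(\tau)).$$
If $x\le\bar a$, then $\phi(x)$ is the last sum in (5). Otherwise $1\le\phi(x)\le C$. Consequently, on $\mathcal X$,
$$c|x-a|^2\le\phi(x)\le C|x-a|^2,\qquad \phi(x)/\|x-a\|_\mu^2\to1\ \text{ as }x\to a. \tag{7}$$

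**Lemma 1 (Regret Decomposition).** *For any policy, write*
$$R(t)=\sum_i\gamma_i\,\mathbb EJ_i(t+1)+\Phi(t)+\mathrm{Err}(t).$$
*(i) We have $\mathrm{Err}(t)\ge-C(1+V(t))$.*

*(ii) If $\mathbb P(x(t)\not\le\bar a)$ is negligible, then $|\mathrm{Err}(t)|\le CV(t)+O(1)$, and $\mathbb P(Q_i(t)>t^{2/3})$ is negligible for every $i$.*

*Proof.* Let $\tilde x_i=x_i\wedge\bar a_i$. Obtain $\tilde A_i(t)$ by keeping an arrival to server $i$ with probability $\tilde x_i(t)/x_i(t)$. Obtain $\bar A_i(t)$ by changing a zero of $\tilde A_i(t)$ to one with probability $(\bar a_i-\tilde x_i(t))/(1-\tilde x_i(t))$. Let $\tilde Q_i$ and $\bar Q_i$ follow (1) with these arrivals and the same offered services.

Then $\tilde Q_i\le\min\{Q_i,\bar Q_i\}$. The queue $\bar Q_i$ starts empty and has i.i.d. arrivals of rate $\bar a_i<\mu_i$, so its geometric stationary law dominates it. In particular, $H_i(t)=\tilde Q_i(t)(\tilde Q_i(t)+1)/2$ is bounded in $L^2$, uniformly over time and policies.

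The function $n(n+1)/2$ takes the same value at $-1$ and $0$, so the reflection in (1) does not affect it. With $\Delta H_i(\tau)=H_i(\tau+1)-H_i(\tau)$, we get
$$\mathbb E[\Delta H_i(\tau)\mid\mathcal F_\tau]=\tilde x_i(1-\mu_i)(\tilde Q_i+1)-\mu_i(1-\tilde x_i)\tilde Q_i=(\mu_i-\tilde x_i)\big(g_i(\tilde x_i)-\tilde Q_i\big), \tag{8}$$
where the right side is evaluated at $\tau$. Put $y_i=1/(\mu_i-\tilde x_i)$, a bounded Lipschitz function of $x_i$. Then
$$\sum_{\tau=0}^t\mathbb E\big[\tilde Q_i(\tau)-g_i(\tilde x_i(\tau))\big]=-\sum_{\tau=0}^t\mathbb E\big[y_i(\tau)\Delta H_i(\tau)\big]. \tag{9}$$
Summation by parts turns the right side into
$$\sum_{\tau=1}^t\mathbb E\big[(y_i(\tau)-y_i(\tau-1))H_i(\tau)\big]-\mathbb E\big[y_i(t)H_i(t+1)\big].$$
By Cauchy–Schwarz, its absolute value is at most $C(1+V(t))$. The same identity for the baseline gives $\sum_{\tau=0}^t\mathbb EQ_i^*(\tau)=(t+1)g_i(a_i)+O(1)$. Since $Q_i\ge\tilde Q_i$, part (i) follows.

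For (ii), choose $\beta>0$ with $(1-\beta)(\mu_i-\bar a_i)>2\beta$, and let $t'=\lceil\beta t\rceil$. By the hypothesis and Hoeffding's inequality, outside an event of negligible probability,
$$x(\tau)\le\bar a\ \text{ for }t'\le\tau<t,\qquad \sum_{\tau=t'}^{t-1}\big(\bar A_i(\tau)-S_i(\tau)\big)<-t'.$$
In that case $Q_i$ and $\tilde Q_i$ have the same inputs on $[t',t)$. Since $Q_i(t')\le t'$, the queue $Q_i$ empties at some time in $[t',t]$, and the two queues agree from then until $t$. Thus $\mathbb P(Q_i(t)\ne\tilde Q_i(t))$ is negligible. As $Q_i(t)\le t$, we obtain $\sum_t\mathbb E[Q_i(t)-\tilde Q_i(t)]<\infty$. Both claims follow, the second from the geometric tail of $\tilde Q_i$. ∎

### 5.2 Proof of the Upper Bound (Theorem 1)

The next three lemmas concern Algorithm 1. They are proved in Appendix B.

**Lemma 2 (Regular Episodes).** *The probability $\mathbb P(x^{(k)}\not\le\bar a)$ is negligible. There are $\zeta>0$ and events $\mathcal R_k$ with $\mathbb P(\bigcup_{l\ge k}\mathcal R_l^c)=O(k^{-3-\zeta})$ such that, for large $k$, on $\mathcal R_k$ episode $k$ is not a fallback and*
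$$\mathcal A_k=\mathcal S,\qquad |\hat\theta_k-\theta|+|x^{(k)}-a|\le Ck^{-1/5}.$$

**Lemma 3 (Exploration Bound).** *If $\mu_j<\theta$, then $\limsup_t\mathbb EJ_j(t)/\ln t\le1/d(\mu_j,\theta)$.*

**Lemma 4 (Estimation Bound).** *$\limsup_kk^3\,\mathbb E\phi(x^{(k)})\le C_{\rm est}$.*

By (7) and Lemma 4, $\mathbb E|x^{(k)}-a|^2=O(k^{-3})$. Therefore
$$\sup_tV(t)\le2\sum_k\big(\mathbb E|x^{(k)}-a|^2\big)^{1/2}<\infty,$$
and Lemmas 1(ii) and 2 give $\mathrm{Err}(t)=O(1)$. Lemma 3 bounds $\sum_i\gamma_i\mathbb EJ_i(t+1)$ by $(C_{\rm exp}+o(1))\ln t$. Finally, since $L_k\sim3k^2$,
$$\Phi(t)\le O(1)+\sum_{1\le k\le t^{1/3}}\frac{3C_{\rm est}+o(1)}k=(C_{\rm est}+o(1))\ln t.$$
Adding the three terms proves Theorem 1. ∎

### 5.3 Proof of the Lower Bound (Theorem 2)

The next two lemmas apply to any policy with $\Phi_\mu(t)=O(t^\alpha)$ for all $\mu\in\mathcal M$ and $\alpha>0$. They are proved in Appendix C.

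**Lemma 5 (Necessary Exploration).** *For every $\mu$ and every $j$ with $\mu_j<\theta$, $\liminf_t\mathbb E_\mu N_j(t)/\ln t\ge1/d(\mu_j,\theta)$.*

**Lemma 6 (Necessary Estimation Error).** *For almost every $\mu$, $\liminf_t\Phi_\mu(t)/\ln t\ge C_{\rm est}(\mu)$.*

A quasi-static policy satisfies $V(t)\le\varepsilon\Phi(t)+o(\ln t)$ for each $\varepsilon>0$. This is immediate in case (a). In case (b), let $z_k^2=\mathbb E|x(t_k)-a|^2$. For any $\eta>0$,
$$V(t)\le C+2\sum_{k:\,t_{k+1}\le t}z_k\le C+\eta\sum_{k:\,t_{k+1}\le t}(t_{k+1}-t_k)z_k^2+\frac1\eta\sum_k\frac1{t_{k+1}-t_k},$$
and the middle term is at most $C\eta\,\Phi(t)$ by (7).

Lemma 1(i) and $J_i(t+1)\ge N_i(t)$ now give, for each $\varepsilon\in(0,1)$,
$$R(t)\ge\sum_i\gamma_i\,\mathbb EN_i(t)+(1-\varepsilon)\Phi(t)-o(\ln t). \tag{10}$$
For a uniformly good policy, (10) implies $\Phi_\mu(t)=O(t^\alpha)$ for all $\mu$ and $\alpha>0$. Insert Lemmas 5 and 6 into (10) and let $\varepsilon\downarrow0$. This proves the first claim. Using $\Phi\ge0$ instead of Lemma 6 proves the second. ∎

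### 5.4 Proof of Theorem 3

We use the standard bounds (A1)–(A4) of Appendix A. In this proof, "typically" means outside an event of negligible probability.

**Sample counts.** Forced exploration gives $\sum_{\tau<t/2}x_i(\tau)\ge c\ln^2t$ for large $t$. By (A4), Hoeffding's inequality and (2) with $t'=\lceil t/2\rceil$, typically $N_i(t)\ge c'\ln^2t$ for all $i$. By (A1), $\hat\mu(t)$ typically lies in any fixed neighborhood of $\mu$.

Since $\mu\in\mathcal M_0$, we can choose this neighborhood so that $a(m)$ has support $\mathcal S$, is a Lipschitz function of $m_{\mathcal S}$ alone, and satisfies $a_i/2\le a_i(m)\le(a_i+\bar a_i)/2$. Hence Lemma 1(ii) applies. For $i\notin\mathcal S$, the difference $\mathbb Ex_i(t)-\lambda\ln t/t$ is negligible, so
$$\mathbb EJ_i(t+1)=\tfrac\lambda2\ln^2t+O(1).$$

**Estimation error.** For $i\in\mathcal S$, typically $x_i(\tau)\ge a_i/4$ throughout $[t/4,t/2]$. Repeating the counting argument shows that typically $N_i(t)\ge ct$. Then (A3) gives $\mathbb E|x(t)-a|^2=O(1/t)$, so $\Phi(t)=O(\ln t)$.

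**Variation.** For $i\in\mathcal S$, if the $n$-th departure occurs in slot $t-1$, then typically
$$|\hat\mu_i(t)-\hat\mu_i(t-1)|\le\frac{X_{i,n}+\bar X_{i,n-1}}n\le\frac{CX_{i,n}}t.$$
Here $X_{i,n}-1$ is at most the length of the run of zeros of $S_i$ ending in slot $t-2$, which is bounded in $L^2$. Without a departure the estimate does not change. Also $|\epsilon_t-\epsilon_{t-1}|=O(\ln t/t^2)$. Hence $\mathbb E|x(t)-x(t-1)|^2=O(t^{-2})$ and $V(t)=O(\ln t)$. Lemma 1(ii) completes the proof. ∎

## 6 Concluding Remarks

Learning the optimal weighted random routing costs at most logarithmic regret on every stable instance. Among uniformly good quasi-static policies, the optimal coefficient is $C^*$ almost everywhere.

The results concern fixed instances. The $o(\ln t)$ terms are not uniform near ties or near capacity, and the exponents in Algorithm 1 were chosen to simplify the proof. Theorem 2 makes no claim about policies with logarithmic variation. In particular, when all servers are used, we do not compare $C^*$ with the coefficient of $\ln t$ for $\epsilon_t$-exploration. Uniform finite-time bounds and the exact trade-off between variation and regret remain open.

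## Appendix A. Standard Results

Let $e_{i,n}=\bar X_{i,n}-1/\mu_i$ and $\sigma_i^2=\operatorname{Var}X_{i,1}=(1-\mu_i)/\mu_i^2$. Note that $|\hat\mu_{i,n}-\mu_i|\le|e_{i,n}|$.

Chernoff bounds, summed over $n$, give for $0<z\le1$ and $u>0$
$$\mathbb P\Big(\sup_{n\ge n_0}|e_{i,n}|>z\Big)\le Cz^{-2}e^{-cn_0z^2},\qquad \mathbb P\Big(\sup_{n\ge1}\bar X_{i,n}>u\Big)\le Ce^{-cu}. \tag{A1}$$
The Chernoff bound in divergence form is
$$\mathbb P\big(\hat\mu_{i,n}<\mu_i,\ n\,d(\hat\mu_{i,n},\mu_i)\ge u\big)\le e^{-u}. \tag{A2}$$
Sample means form a reverse martingale, so Doob's inequality gives
$$\mathbb E\sup_{n_0\le n\le n_1}(e_{i,n}-e_{i,n_1})^2\le4\sigma_i^2(1/n_0-1/n_1). \tag{A3}$$
This includes $n_1=\infty$, with $e_{i,\infty}=0$. Finally, $\exp\big(\frac12\sum_{\tau<t}x_i(\tau)-J_i(t)\big)$ is a supermartingale, so
$$\mathbb P\Big(J_i(t)\le u,\ \sum_{\tau<t}x_i(\tau)\ge u'\Big)\le e^{u-u'/2}. \tag{A4}$$

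## Appendix B. Proofs of the Lemmas for Theorem 1

### B.1 Proof of Lemma 2

For $k\ge2$, let $\mathcal G_k$ be the event that every server $i$ satisfies:

- (G1) $|\hat\mu_{i,n}-\mu_i|\le k^{-1/5}$ for all $n>\sqrt k$;
- (G2) $\hat\mu_{i,n}\ge k^{-1/5}$ for all $n\ge1$;
- (G3) $N_i(k^3)\ge\min\{J_i((k-1)^3),k\}$;
- (G4) if $J_i((k-1)^3)\le\sqrt k$, then $i$ is awake in at most $k^{2/3}$ of the episodes $0,\dots,k-2$.

Each condition fails with negligible probability. For (G1) and (G2), use (A1). For (G3), use (2) and Hoeffding's inequality over the $L_{k-1}$ slots of episode $k-1$. For (G4), each awake episode adds at least $\lambda/K$ to the cumulative flow, so (A4) gives the bound $\exp(\sqrt k-\lambda k^{2/3}/(2K))$.

Let $\mathcal E_k=\bigcap_{k/2\le l\le k}\mathcal G_l$, whose complement has negligible probability. Fix $\theta'\in(\theta,\min_{i\in\mathcal S}\mu_i)$. Let $\mathcal B_k$ be the event that, for some $j\in\mathcal S$ and $n\ge1$,
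$$\hat\mu_{j,n}<\theta',\qquad n\,d(\hat\mu_{j,n},\theta')\ge3\ln(k/2).$$
Define $\mathcal R_k=\mathcal E_k\setminus\mathcal B_k$ for $k\ge4$.

**Step 1: the probability bound.** The Bernoulli divergence $\mathrm{kl}(m,m')=m\,d(m,m')$ extends continuously to $m=0$. For $j\in\mathcal S$, the difference $\mathrm{kl}(m,\mu_j)-\mathrm{kl}(m,\theta')$ is positive on $[0,\theta']$. By compactness there is $\zeta>0$ such that
$$d(m,\mu_j)\ge(1+\zeta)\,d(m,\theta')+\zeta\qquad(0<m\le\theta',\ j\in\mathcal S).$$
By (A2),
$$\mathbb P(\mathcal B_k)\le K\sum_{n\ge1}(k/2)^{-3(1+\zeta)}e^{-\zeta n}=O(k^{-3-\zeta}).$$
The events $\mathcal B_k$ decrease in $k$. The stated bound on $\mathbb P(\bigcup_{l\ge k}\mathcal R_l^c)$ follows.

**Step 2: the trusted set.** Let $k$ be large, suppose $\mathcal E_k$ holds, and put $U=\mathcal T_k$. We claim that $\mu_U$ is admissible, and that $\mathcal S\subseteq U$ unless $\mathcal B_k$ occurs. This is clear if $U$ contains every server, so assume that it does not.

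By (G3) and (G4), each server outside $U$ was awake in at most $k^{2/3}$ episodes up to $k-2$. Hence there is $l\in[k/2,k-2]$ in which all these servers were dormant. Episode $l$ was not a fallback. Using the estimates of that episode, let $\hat\rho_l=\rho(\hat\mu_{\mathcal T_l})$ and let $U'$ be the support of $a(\hat\mu_{\mathcal T_l})$. Servers in $U'$ had estimates above $\hat\theta_l$ and were awake, so $U'\subseteq U$. By (4) and (G1) at index $l$,
$$|\hat\rho_l-\rho'|\le Cl^{-1/5},\qquad\text{where }\ \rho'=\frac{\sum_{U'}\mu_i-\lambda}{\sum_{U'}s_i}\le\rho.$$

Some server was dormant, so (G2) gives $\hat\theta_l>l^{-1/5}$. Therefore $\hat\rho_l\ge\hat\theta_l^{1/2}>l^{-1/10}$. For large $k$ this forces $\rho'>0$, so $\mu_U$ is admissible.

The same display gives $\hat\theta_l<\theta'$ for large $k$. If some $j\in\mathcal S$ lies outside $U$, its dormancy in episode $l$ then implies $\mathcal B_k$. This proves the claim.

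**Step 3: the flow vector.** There are finitely many admissible vectors $\mu_U$. By (G1) and local Lipschitz continuity, on $\mathcal E_k$ with $k$ large, $\hat\mu_U$ is admissible and $|\hat\theta_k-\theta(\mu_U)|\le Ck^{-1/5}$. The margin $k^{-1/6}$ tends to zero and dominates these errors. Thus
$$\mathcal A_k=\{i\in U:\mu_i>\theta(\mu_U)\},$$
even in the presence of ties. This set is the support of $a(\mu_U)$, so there is no fallback and $|x^{(k)}-a(\mu_U)|\le Ck^{-1/5}$. By the choice of caps, $x^{(k)}\le\bar a$ on $\mathcal E_k$. On $\mathcal R_k$ we also have $\mathcal S\subseteq U$, so $\theta(\mu_U)=\theta$ and $a(\mu_U)=a$. ∎

### B.2 Proof of Lemma 3

Fix $\varepsilon>0$ with $\mu_j+\varepsilon<\theta-\varepsilon$, and put $d_\varepsilon=d(\mu_j+\varepsilon,\theta-\varepsilon)$. Let $n_\varepsilon$ be the last $n$ with $\hat\mu_{j,n}>\mu_j+\varepsilon$, or $0$ if there is none. By (A1), $\mathbb En_\varepsilon<\infty$.

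Call episode $k$ *regular* if $\mathcal R_k$ holds and $k$ exceeds a sufficiently large constant depending on $\varepsilon$. The total length $Z$ of all other episodes has finite mean, since $\sum_{k\ge1}L_kk^{-3-\zeta}<\infty$.

In a regular episode, $j$ is inactive and $\hat\theta_k\ge\theta-\varepsilon$. If $j$ is awake in it, the dormancy test implies
$$N_j(k^3)\le\max\{n_\varepsilon,\ 3\ln k/d_\varepsilon\}<k,$$
where we used $n_\varepsilon\le\sqrt k$ from (G1). By (G3), $J_j((k-1)^3)$ obeys the same bound.

Let $\xi_k$ be the number of jobs sent to $j$ in episode $k$ if that episode is not a fallback and $j\notin\mathcal A_k$. Otherwise let $\xi_k=0$. Apply the preceding bound to the last regular episode with $k^3\le t$ in which $j$ is awake. This yields
$$J_j(t)\le n_\varepsilon+\frac{\ln t}{d_\varepsilon}+Z+2\max_{k^3\le t}\xi_k,$$
which also holds if there is no such episode.

Given $\mathcal F_{k^3}$, the variable $\xi_k$ is binomial with mean at most one. So $\mathbb Ee^{z\xi_k}\le\exp(e^z)$ for every $z>0$, and Jensen's inequality gives
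$$\mathbb E\max_{k^3\le t}\xi_k\le\frac{\ln(t+1)+e^z}z.$$
Since $z$ is arbitrary, this expectation is $o(\ln t)$. Take expectations in the bound on $J_j(t)$, divide by $\ln t$, and let $t\to\infty$ and then $\varepsilon\downarrow0$. ∎

### B.3 Proof of Lemma 4

Fix $0<\beta<\min_{j\in\mathcal S}a_j/2$ and write $t=k^3$. Let $\mathcal H_k$ be the event that $\mathcal R_l$ holds for all $l\ge\beta k$ and that, for all $j$,
$$\Big|J_j(t)-\sum_{\tau<t}x_j(\tau)\Big|\le t^{2/3},\qquad Q_j(t)\le t^{2/3}.$$
Lemma 2, Azuma's inequality and Lemma 1(ii) give $\mathbb P(\mathcal H_k^c)=o(1/t)$.

On $\mathcal H_k$ we have $|\sum_{\tau<t}x_j(\tau)-a_jt|\le(\beta^3+o(1))t$. Since $N_j=J_j-Q_j$, for large $k$ and $j\in\mathcal S$,
$$n_j^-\le N_j(t)\le n_j^+,\qquad n_j^\pm=\lfloor(a_j\pm\beta)t\rfloor.$$
Also $x^{(k)}=a(\hat\mu_{\mathcal S})+O(k^{-2})$. Taylor expansion and (G1) give, on $\mathcal H_k$,
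$$x^{(k)}-a=-\sum_{j\in\mathcal S}\mu_j^2\,e_{j,N_j(t)}\,\partial_ja+O\Big(k^{-1/5}\max_{j\in\mathcal S}\sup_{n\ge n_j^-}|e_{j,n}|+k^{-2}\Big).$$

By (A3), the remainder has $L^2$ norm $o(t^{-1/2})$. By (A3) again, replacing each $N_j(t)$ by $n_j^+$ changes the main term on $\mathcal H_k$ by at most $C\sqrt{\beta/t}$ in $L^2$, with $C$ independent of $\beta$. The variables $e_{j,n_j^+}$ are independent and centered, with variances $\sigma_j^2/n_j^+$. Since $\mu_j^4\sigma_j^2=\mu_js_j^2$,
$$\limsup_k\Big(t\,\mathbb E\big[\|x^{(k)}-a\|_\mu^2\mathbf 1_{\mathcal H_k}\big]\Big)^{1/2}\le C_{\rm est}^{1/2}+C\sqrt\beta.$$

On $\mathcal H_k$, (7) gives $\phi(x^{(k)})=(1+o(1))\|x^{(k)}-a\|_\mu^2$ uniformly. The complement contributes $o(1/t)$ because $\phi$ is bounded. Letting $\beta\downarrow0$ completes the proof. ∎

## Appendix C. Proofs of the Lemmas for Theorem 2

Let $B_j(t)$ count the slots $\tau<t$ with $Q_j(\tau)+A_j(\tau)>0$. The observations before slot $t$, including the seed, have likelihood
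$$\prod_j\mu_j^{N_j(t)}(1-\mu_j)^{B_j(t)-N_j(t)} \tag{11}$$
with respect to a measure that does not depend on $\mu$. The scores $W_j=(N_j(t)-\mu_jB_j(t))/s_j^2$ are orthogonal mean-zero martingales in $t$, and
$$\mathbb E_\mu N_j(t)=\mu_j\mathbb E_\mu B_j(t),\qquad \mathbb E_\mu W_j^2=\frac{\mathbb E_\mu N_j(t)}{\mu_js_j^2}. \tag{12}$$
For a bounded function $F$ of these observations, $\mathbb E_\mu F$ is a polynomial in $\mu$ and $\partial_j\mathbb E_\mu F=\mathbb E_\mu[FW_j]$.

### C.1 Proof of Lemma 5

Obtain $\mu'$ from $\mu$ by raising $\mu_j$ to some $\mu_j'\in(\theta,1)$. By Section 3, $a_j(\mu')>0=a_j(\mu)$. Consider the event
$$E=\Big\{\sum_{\tau<t}x_j(\tau)\ge t\,a_j(\mu')/2\Big\}.$$
Cauchy–Schwarz, Markov's inequality and (7) give, for every $\alpha>0$,
$$\mathbb P_\mu(E)+\mathbb P_{\mu'}(E^c)\le C\,\frac{\Phi_\mu(t)+\Phi_{\mu'}(t)}t=O(t^{\alpha-1}).$$

The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two probability measures and any event $E$. By (11) and (12), the divergence here equals $\mathbb E_\mu N_j(t)\,d(\mu_j,\mu_j')$. It is therefore at least $(1-\alpha)\ln t-O(1)$. Let $t\to\infty$, then $\alpha\downarrow0$ and $\mu_j'\downarrow\theta$. ∎

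### C.2 Proof of Lemma 6

We bound the average risk on cubes of side about $t^{-1/2}$. A strong law across scales then turns these averages into a pointwise bound.

Countably many closed cubes contained in $\mathcal M_0$ cover $\mathcal M_0$, so it suffices to treat one such cube $\mathcal C$, of side $\ell$. On $\mathcal C$ the support $\mathcal S$ is constant and $a(\mu)$ is smooth.

Fix $\varepsilon>0$. Choose a $C^1$ product density $\pi\le1+\varepsilon$ on $[0,1]^K$ that vanishes on the boundary and has finite Fisher information $F_\varepsilon$ in each coordinate. Fix an integer $m\ge1$. For $n\ge m$, let $\mathcal D_n$ be the dyadic partition of $\mathcal C$ into cubes of side $\ell2^{m-n}$. We ignore their boundaries. Constants below may depend on $\mathcal C$ and $m$.

**Step 1: a bounded loss.** For $I\in\mathcal D_n$, define $\|z\|_I^2=\sum_i(\inf_Is_i^2/r_i^3)z_i^2$. Let $x^I(t)$ be the projection of $x(t)$, in this norm, onto the closed convex hull of $a(I)$. For $\mu\in I$,
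$$\|x^I(t)-a(\mu)\|_I\le\min\big\{\|x(t)-a(\mu)\|_\mu,\ C2^{-n}\big\}. \tag{13}$$
Define
$$Y_n(\mu)=\sum_{t=4^n}^{4^{n+1}-1}\mathbb E_\mu\|x^I(t)-a(\mu)\|_I^2\qquad(\mu\in I\in\mathcal D_n).$$
Then $0\le Y_n\le C$. For each fixed $\mu$, (7) and (13) give
$$\sum_{t=4^n}^{4^{n+1}-1}\mathbb E_\mu\phi(x(t))\ge(1-o(1))\,Y_n(\mu). \tag{14}$$
Let $\bar Y_n(\mu)$ be the average of $Y_n$ over the cube of $\mathcal D_n$ containing $\mu$.

**Step 2: the averages.** This step is the van Trees argument [13]. Draw $\mu$ from the rescaled density $\pi_I$ on $I$, and put $\Lambda_j=W_j+\partial_j\ln\pi_I(\mu)$. Under the joint law of $\mu$ and the observations, the $\Lambda_j$ are orthogonal. Integration by parts gives
$$\mathbb E\big[(x^I(t)-a(\mu))\Lambda_j\big]=\mathbb E\,\partial_ja(\mu).$$
By Bessel's inequality,
$$\mathbb E\|x^I(t)-a(\mu)\|_I^2\ge\sum_{j\in\mathcal S}\frac{\|\mathbb E\,\partial_ja(\mu)\|_I^2}{\mathbb E\Lambda_j^2}.$$

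Let $f_{j,t}(\mu)=\mathbb E_\mu J_j(t)/(t\mu_js_j^2)$. For $t\ge4^n$, (12) yields
$$\frac{\mathbb E\Lambda_j^2}t\le(1+\varepsilon)\operatorname{avg}_If_{j,t}+F_\varepsilon\ell^{-2}4^{-m}.$$
The functions $f_{j,t}$ are uniformly bounded on $\mathcal C$. They converge pointwise to $a_j/(\mu_js_j^2)$, by (7) and $\Phi_\mu(t)=o(t)$.

Apply Lebesgue's differentiation theorem to $\sup_{t\ge t_0}f_{j,t}$ for each integer $t_0$, and let $t_0\to\infty$. For almost every $\mu$, with $I$ the cube of $\mathcal D_n$ containing $\mu$, we obtain
$$\limsup_n\ \sup_{t\ge4^n}\operatorname{avg}_If_{j,t}\le\frac{a_j}{\mu_js_j^2}.$$
We also have $\bar Y_n\ge(1+\varepsilon)^{-1}\int_IY_n\pi_I$ and $\sum_{4^n\le t<4^{n+1}}1/t\ge\ln4$. By continuity of $\partial_ja$ and of the weights $s_i^2/r_i^3$, almost everywhere
$$\liminf_n\frac{\bar Y_n(\mu)}{\ln4}\ge\frac1{1+\varepsilon}\sum_{j\in\mathcal S}\frac{\|\partial_ja\|_\mu^2}{(1+\varepsilon)a_j/(\mu_js_j^2)+F_\varepsilon\ell^{-2}4^{-m}}. \tag{15}$$

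**Step 3: a strong law across scales.** Differentiate one summand of $Y_n$ with respect to $\mu_j$ inside a cube of $\mathcal D_n$. By (12) and (13), the derivative through the law of the observations is at most $C4^{-n}\sqrt t\le C2^{-n}$ in absolute value. The derivative through $a(\mu)$ is also at most $C2^{-n}$. So $Y_n$ is $C2^n$-Lipschitz on each cube of $\mathcal D_n$.

Let $Z_n=Y_n-\bar Y_n$ and $n'\ge n$. On each cube of $\mathcal D_{n'}$, the function $Z_n$ oscillates by at most $C2^{n-n'}$, while $Z_{n'}$ is bounded and has mean zero. Hence
$$\Big|\int_{\mathcal C}Z_nZ_{n'}\Big|\le C2^{n-n'},\qquad \int_{\mathcal C}\Big(\frac1N\sum_{n=m}^NZ_n\Big)^2\le\frac CN.$$
By Chebyshev's inequality and Borel–Cantelli, $N^{-1}\sum_{n=m}^NZ_n\to0$ almost everywhere as $N$ runs through the squares. Since the $Z_n$ are uniformly bounded, the convergence holds along all $N$.

Now sum (14) over $m\le n\le\lfloor\log_4t\rfloor-1$. For almost every $\mu$, $\liminf_t\Phi_\mu(t)/\ln t$ is at least the right side of (15). Let $m\to\infty$, and then let $\varepsilon\downarrow0$ along a sequence. That right side tends to $C_{\rm est}(\mu)$. ∎

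## Appendix D. Proof of Proposition 1

We add a small amount of round-robin behavior to Algorithm 1. Let $x^\circ(t)$ be the flow that the algorithm prescribes from the observed data. Suppose that the current episode is not a fallback and has at least two active servers, and let $i<j$ be the two smallest active indices. If $x_i^\circ(t)\ge2v/t$ and $A_i(t-1)=1$, move flow $v/t$ from server $i$ to server $j$. In all other cases use $x(t)=x^\circ(t)$.

This change is $O(1/t)$, affects only active servers, and leaves each server at least half its flow. The proofs in Appendix B therefore apply to both $x$ and $x^\circ$, with $\lambda/(2K)$ replacing $\lambda/K$ in the bound for (G4). In particular, $x^\circ$ has bounded variation, and $V(t)\le2\sqrt2\,v\ln t+O(1)$.

Let $y_l^\circ=1/(\mu_l-x_l^\circ\wedge\bar a_l)$, and write $y_l=y_l^\circ+(y_l-y_l^\circ)$ in (9). Summation by parts shows that the first part contributes $O(1)$. Applying (8) to the second part gives
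$$R(t)\le(C^*+o(1))\ln t+\sum_{\tau=1}^tT_\tau,\qquad T_\tau=\sum_l\mathbb E\Big[y_l^\circ\,\big(\tilde x_l-x_l^\circ\wedge\bar a_l\big)\big(\tilde Q_l-g_l(\tilde x_l)\big)\Big],$$
with all variables evaluated at $\tau$.

The middle factor is at most $v/\tau$ in absolute value, and $\tilde Q_l$ is bounded in $L^2$. Both $x(\tau)$ and $x^\circ(\tau)$ converge to $a$ in probability, and the active set is $\mathcal S$ with probability tending to one. If $|\mathcal S|=1$, then $T_\tau=o(1/\tau)$, and we take $\Gamma=0$.

Otherwise let $i<j$ be the two smallest indices in $\mathcal S$, and put $Z_l=\tilde Q_l-g_l(a_l)$. Then
$$T_\tau=\frac v\tau\left(\frac{\mathbb E[A_i(\tau-1)Z_j(\tau)]}{r_j}-\frac{\mathbb E[A_i(\tau-1)Z_i(\tau)]}{r_i}+o(1)\right).$$
Conditioning on $\mathcal F_{\tau-1}$ gives
$$\mathbb E[A_i(\tau-1)Z_l(\tau)]=a_i\,\mathbb EZ_l(\tau)+\mathbb E\operatorname{Cov}\big(A_i(\tau-1),\tilde Q_l(\tau)\mid\mathcal F_{\tau-1}\big)+o(1).$$

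By (9) and $V(t)=O(\ln t)$, we have $\sum_{\tau\le t}\mathbb EZ_l(\tau)=o(t)$. Summation by parts then gives $\sum_{\tau=1}^t\mathbb EZ_l(\tau)/\tau=o(\ln t)$.

For $l=j$ the conditional covariance is nonpositive, because an arrival to $i$ excludes an arrival to $j$. For $l=i$ it is nonnegative, and it is at least $x_i(1-x_i)(1-\mu_i)$ whenever $x_i=x_i(\tau-1)\le\bar a_i$. The regret bound therefore holds with
$$\Gamma=\frac{a_i(1-a_i)(1-\mu_i)}{r_i}>0.$$
In particular, the policy is uniformly good. ∎
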